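# Adaptive Tube MPC for Constrained Linear Systems with Drifting Parameters: The Exact Worst-Case Drift Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive model predictive control (MPC) of constrained linear systems whose parameter vector has Euclidean norm at most $r$ and moves by at most $\nu$ per step. A projection estimator with tuned leakage drives a homothetic tube. We assume that a step in which the estimate is corrected by $\delta$ rescales the tube by at most $(\lambda^2+\mu^2\delta^2)^{1/2}$. Neither a common stabilizing gain nor excitation is required. Let $q=\lambda^2+\mu^2\nu(r^2-\nu^2/4)^{1/2}$, with $\nu$ capped at $\sqrt2\,r$. If $q<1$, the scheme is recursively feasible and satisfies hard constraints for an explicit set of initial states and sufficiently small disturbances. Without disturbances it is exponentially stable. If $q>1$ and $\mu,\nu>0$, some system of large dimension meets the same assumption, yet no deterministic causal controller can enforce its constraints from a neighbourhood of the origin. For constant parameters and $\mu>0$, our condition on the initial state and disturbance is also exact in this worst-case sense. For bounded constraint sets, the case $\mu=0$ recovers the guarantees of Zhang and Shi in the interior of their feasible set.

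## 1 Introduction

Model predictive control enforces constraints through predictions, so its guarantees depend on how model error is treated. Tube MPC encloses all possible trajectories in a sequence of sets [2,3]. Adaptive MPC also learns the model during operation. Learning should let a controller survive uncertainty that no robust design tolerates, provided that the parameters move slowly enough. This paper determines how slowly, in the worst case.

Zhang and Shi [1] combined recursive least squares with the tubes of [2] for a constant parameter in a Euclidean ball. They proved recursive feasibility and asymptotic stability when there is no disturbance and one gain quadratically stabilizes the whole ball. They left time-varying parameters and additive disturbances open, and named the polytopic approximation of the parameter set as their main limitation. The schemes in [4–6] admit disturbances, and in part parameter variation, but keep the common gain. Dey and Bhasin [7] remove that gain for constant parameters, although their terminal set must still absorb the entire initial model error as a persistent disturbance. Köhler [8] treats nonlinear systems with varying parameters, using soft state constraints and, for unstable plants, sufficiently small uncertainty.

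A second line of research omits the constraints. It is classical that adaptive controllers tolerate sufficiently slow drift [9]; see [10,11] for later developments. Control based on a model consistent with the data was analysed in [12]. Its time-varying extension [13] gives bounds whose exponent grows with the number of parameters. An exact minimax value is known for a scalar plant with a constant parameter [14]. To our knowledge, none of these works determines the exact trade-off between the size and the speed of the uncertainty.

In this work, the tube is scaled by the corrections that the estimator makes, and we bound their total energy. The plant enters through two constants: a contraction factor $\lambda$ and a sensitivity $\mu$ to corrections (Assumption 3). The contributions are as follows.

* Theorems 7 and 8 give recursive feasibility, hard constraint satisfaction and exponential convergence, up to a disturbance term, on an explicit region when $q<1$. They extend the two theorems of [1] to drift, small disturbances and plants without a common gain. For small enough drift, it suffices that each individual model be stabilizable. In that design, no polytopic approximation or vertex enumeration is needed.
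* Theorem 11 shows that, for $\mu,\nu>0$, no causal controller can improve the threshold $q=1$ or the decay rate $\sqrt q$ over the class of systems with these constants. For constant parameters, it shows the same for the guaranteed region and disturbance level.

The lower bounds allow the dimension to be large. A particular plant may tolerate more drift.

Several ingredients are borrowed. Leakage is a standard device in adaptive control [15], and shrinking or projecting the estimate to track a moving predictor appears in [16,17]. Explaining each transition by a consistent model follows [12,13], and enforcing stability by a contraction constraint goes back to [18]. Our lower bound builds on the technique of sending the state into unexplored directions [19]. Its time profile is the extremal sequence of a sharp discrete interpolation inequality [20]. What is new is the optimal leakage, its use in a tube, and the matching construction under a drift bound.

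Section 2 states the problem and Section 3 analyses the estimator. Section 4 presents the controller, its guarantees and their sharpness. Section 5 gives an example, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $\|\cdot\|$. The symbol $\oplus$ is the Minkowski sum, and $\mathrm{col}(\cdot)$ stacks vectors. If a compact convex set $\mathcal X$ has the origin in its interior, its gauge is $\gamma_{\mathcal X}(x)=\min\{s\ge0: x\in s\mathcal X\}$. Empty products and $0^0$ equal one.

### 2.2 Problem setup

We consider

$$x_{k+1}=A(\theta_k)x_k+B(\theta_k)u_k+w_k,\qquad (x_k,u_k)\in\mathcal M, \tag{1}$$

where $x_k\in\mathbb R^{n_x}$ is measured exactly, $u_k\in\mathbb R^{n_u}$, and $A,B$ are affine in $\theta\in\mathbb R^{n_\theta}$. The set $\mathcal M$ is compact and convex, with the origin in its interior. Parameter and disturbance sequences are *admissible* if

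$$\theta_k\in\Theta,\qquad \|\theta_{k+1}-\theta_k\|\le\nu,\qquad w_k\in\mathcal W. \tag{2}$$

Here $\Theta$ and $\mathcal W$ are known compact convex sets containing the origin, and $\Theta\subseteq\{\|\theta\|\le r\}$ with $r>0$. The setting of [1] has $\nu=0$ and $\mathcal W=\{0\}$.

A *causal controller* is any sequence of deterministic maps $u_k=\pi_k(x_0,\dots,x_k)$. We seek one that satisfies the constraints and regulates the state for all admissible sequences.

The design uses the constants

$$\bar\nu=\min\{\nu,\sqrt2\,r\},\quad \eta=\bar\nu\sqrt{r^2-\bar\nu^2/4},\quad \tau=\frac{\bar\nu}{\sqrt{4r^2-\bar\nu^2}},\quad \beta=\frac{1-\tau}{1+\tau}. \tag{3}$$

They satisfy $\tau,\beta\in[0,1]$, $\eta\le r^2$, and

$$\tau=\frac{1-\beta}{1+\beta},\qquad 2\eta\tau=\bar\nu^2,\qquad \eta(1+\tau^2)=2\tau r^2. \tag{4}$$

## 3 Uncertainty Estimation

This section introduces the estimator and bounds its corrections for arbitrary inputs.

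### 3.1 Parameter estimation

Once $x_{k+1}$ is measured, the parameters that explain the last transition form the set

$$\mathcal D_k=\{\theta\in\Theta:\ x_{k+1}-A(\theta)x_k-B(\theta)u_k\in\mathcal W\}.$$

It is compact and convex, and it contains $\theta_k$. Starting from $\hat\theta_0=0$, let

$$\bar\theta_k=\arg\min_{\theta\in\mathcal D_k}\|\theta-\hat\theta_k\|,\qquad \delta_k=\|\bar\theta_k-\hat\theta_k\|,\qquad \hat\theta_{k+1}=\beta\bar\theta_k. \tag{5}$$

We call $\delta_k$ the *correction*. Every estimate lies in $\Theta$, since $\Theta$ is convex and contains the origin.

### 3.2 Bound on the accumulated corrections

**Lemma 1.** *Let $b_0=r^2$ and $b_j=2r^2$ for $j\ge1$. For all inputs and all admissible sequences,*

$$\sum_{k=j}^{j+T-1}\delta_k^2\le b_j+(T-1)\eta\qquad(j\ge0,\ T\ge1). \tag{6}$$

**Proof.** Put $\tilde\theta_k=\theta_k-\hat\theta_k$ and $a_k=\theta_k-\bar\theta_k$. Since $\bar\theta_k$ is a projection onto a convex set containing $\theta_k$,

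$$\|a_k\|^2\le\|\tilde\theta_k\|^2-\delta_k^2. \tag{7}$$

If $\nu=0$, then $\beta=1$ and $\tilde\theta_{k+1}=a_k$, so $\sum_k\delta_k^2\le r^2$. If $\nu\ge\sqrt2\,r$, then $\hat\theta_k=0$ and $\delta_k^2\le r^2=\eta$. In both cases (6) holds.

In the remaining case, $0<\beta<1$ and $\bar\nu=\nu$. We have $\tilde\theta_{k+1}=\beta a_k+h_k$ with $h_k=\theta_{k+1}-\beta\theta_k$, and expanding the squares gives

$$\|h_k\|^2=(1-\beta)\big(\|\theta_{k+1}\|^2-\beta\|\theta_k\|^2\big)+\beta\|\theta_{k+1}-\theta_k\|^2. \tag{8}$$

The Cauchy–Schwarz inequality yields the two bounds

$$\|\tilde\theta_{k+1}\|^2\le\|a_k\|^2+\frac{\|h_k\|^2}{1-\beta^2},\qquad \|\tilde\theta_{k+1}\|^2\le\beta\|a_k\|^2+\frac{\|h_k\|^2}{1-\beta}. \tag{9}$$

Define

$$V_k=\|\tilde\theta_k\|^2+\frac{r^2-\|\theta_k\|^2}{1+\beta}.$$

By (7), (8) and the first bound in (9),

$$V_{k+1}\le V_k-\delta_k^2+\tau\|\theta_k\|^2+\frac{\beta\nu^2}{1-\beta^2}\le V_k-\delta_k^2+\eta. \tag{10}$$

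The last step uses $\tau r^2=\eta(1+\tau^2)/2$ and $\beta\nu^2/(1-\beta^2)=\eta(1-\tau^2)/2$, which follow from (4).

Next let $U_k=\|\tilde\theta_k\|^2-\|\theta_k\|^2$, so that $U_0=0$. By (7), (8) and the second bound in (9), $U_{k+1}\le\beta U_k+\beta\nu^2/(1-\beta)$. Hence

$$U_k\le\frac{\beta\nu^2}{(1-\beta)^2}=\frac{\eta(1-\tau^2)}{2\tau}\le r^2.$$

Since $V_j\le U_j+r^2$, we obtain $V_j\le b_j$. Now sum (10) over $k=j,\dots,j+T-2$. Adding $\delta_{j+T-1}^2\le V_{j+T-1}$, which follows from (7), proves (6). ∎

**Remark 2.** Without leakage, the usual estimate $\|\tilde\theta_{k+1}\|\le\|a_k\|+\nu$ with $\|a_k\|\le2r$ gives the increment $4r\nu+\nu^2$ in place of $\eta\le r\nu$. Section 4.4 shows that the resulting role of $\eta$ cannot be improved by any controller.

## 4 Adaptive Model Predictive Control

We now build a tube that withstands every correction sequence allowed by Lemma 1.

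### 4.1 Tube and constraint satisfaction

Write $g(\delta)=\sqrt{\lambda^2+\mu^2\delta^2}$.

**Assumption 3.** For each $\theta\in\Theta$ there is a compact convex set $\mathcal C(\theta)\subseteq\mathcal M$ containing the origin, with projection $\mathcal X(\theta)$ onto the state space. The set $\mathcal X(0)$ is a neighbourhood of the origin. There are constants $\lambda,\mu,\omega\ge0$ such that, for all $\theta,\theta'\in\Theta$ and $(x,u)\in\mathcal C(\theta)$,

$$A(\theta')x+B(\theta')u\in g(\|\theta'-\theta\|)\,\mathcal X(\beta\theta'),\qquad \mathcal W\subseteq\omega\mathcal X(\theta). \tag{11}$$

The factor $g$ may be much larger than one, so no set has to be invariant for all of $\Theta$. Two constructions are given in Section 4.2.

The tube cross section at time $k$ is $s_k\mathcal X(\hat\theta_k)$, where

$$s_{k+1}=g(\delta_k)s_k+\omega. \tag{12}$$

Let $S(s_0)$ be the supremum of $s_k$ over all $k\ge0$ and all nonnegative sequences $(\delta_k)$ satisfying (6). To bound it, set

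$$q=\lambda^2+\mu^2\eta,\qquad G_0(b)=1,\qquad G_T(b)=\Big(q+\frac{\mu^2(b-\eta)}{T}\Big)^{T/2}\quad(T\ge1),$$

$$G=\sup_{T\ge0}G_T(r^2),\qquad \Gamma=\sum_{T\ge0}G_T(2r^2).$$

We read $\Gamma\omega$ as zero when $\omega=0$.

**Lemma 4.** *Under (6) and (12),*

$$s_k\le G_k(r^2)s_0+\Gamma\omega. \tag{13}$$

*If $\rho>0$, $\rho^2\ge q$ and $b\ge r^2$, then*

$$G_T(b)\le\rho^T\exp\big(\mu^2b/(2\rho^2)\big). \tag{14}$$

*In particular, $G\le\exp(\mu^2r^2/2)$ if $q\le1$, and $\Gamma<\infty$ if $q<1$. If $\nu=\omega=0$, then $S(s_0)=Gs_0$ for $s_0>0$.*

**Proof.** The arithmetic–geometric mean inequality and (6) give

$$\prod_{i=j}^{j+T-1}g(\delta_i)^2\le\Big(\lambda^2+\mu^2\frac{b_j+(T-1)\eta}{T}\Big)^T=G_T(b_j)^2.$$

Inserting this into

$$s_k=s_0\prod_{i=0}^{k-1}g(\delta_i)+\omega\sum_{j=1}^{k}\prod_{i=j}^{k-1}g(\delta_i)$$

proves (13). Inequality (14) follows from $G_T(b)\le\rho^T\big(1+\mu^2b/(\rho^2T)\big)^{T/2}$.

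If $\nu=0$, condition (6) reduces to $\sum_k\delta_k^2\le r^2$. When also $\omega=0$, taking $\delta_k=r/\sqrt T$ for $k<T$ and $\delta_k=0$ afterwards gives $s_T=G_T(r^2)s_0$. ∎

### 4.2 Construction of cross sections and terminal sets

Fix a horizon $N\ge1$. The first construction relates Assumption 3 to the hypothesis of [1].

Suppose that $A(\theta)+B(\theta)K$ is quadratically stable on $\Theta$. Consider the policies $u_l=Kx_l+v_l$ with $v_l=0$ for $l\ge N$. Let $\mathcal F_N$ be the set of initial states from which one such policy keeps the undisturbed system in $\mathcal M$ for every parameter sequence in $\Theta$. Before any data arrive, the tubes of [1,2] enclose all of these trajectories and end in a robustly invariant set. Their initial feasible sets therefore lie in $\mathcal F_N$.

**Proposition 5.** *Suppose that such a gain $K$ exists, and let $\varepsilon\in(0,1)$. Then Assumption 3 holds for every $\nu$, with $\mu=0$, some $\lambda<1$, and a fixed cross section $\mathcal X\supseteq(1-\varepsilon)\mathcal F_N$.*

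**Proof.** For $\lambda\in(0,1]$, let $\mathcal P_\lambda$ be the set of $(x_0,v_0,\dots,v_{N-1})$ such that $(x_l,u_l)\in\lambda^l\mathcal M$ for all $l\ge0$ and all parameter sequences in $\Theta$. This set is closed and convex. It is bounded because $\mathcal M$ is bounded and $v_l=u_l-Kx_l$.

Let $\mathcal C$ be the image of $\mathcal P_\lambda$ under the map to $(x_0,Kx_0+v_0)$. Whatever the first parameter is, $(x_1,v_1,\dots,v_{N-1},0)\in\lambda\mathcal P_\lambda$. This gives the first inclusion in (11) with $\mu=0$.

By quadratic stability, there are $c>0$ and $\lambda_0\in(0,1)$ such that all trajectories generated by $\mathcal P_1$ satisfy $\gamma_{\mathcal M}(x_l,u_l)\le\min\{1,c\lambda_0^l\}$. Choose $l_0$ with $c\lambda_0^{l_0/2}\le1$, and then $\lambda\in[\sqrt{\lambda_0},1)$ with $\lambda^{l_0}\ge1-\varepsilon$. It follows that $(1-\varepsilon)\min\{1,c\lambda_0^l\}\le\lambda^l$ for all $l$. Hence $(1-\varepsilon)\mathcal P_1\subseteq\mathcal P_\lambda$.

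Finally, the choice $v=0$ shows that $\mathcal F_N$ is a neighbourhood of the origin. So is $\mathcal X$, and a finite $\omega$ exists. ∎

The second construction needs no common gain and uses only nominal predictions. Suppose that $(A(\theta),B(\theta))$ is stabilizable for each $\theta\in\Theta$. This is necessary for regulation, because constant parameters are admissible.

Fix $Q,R\succ0$, and let $P(\theta)$ and $K(\theta)$ be the stabilizing Riccati solution and the LQR gain. The derivative of the Riccati equation with respect to $P$ is $X\mapsto X-\phi^{\mathsf T}X\phi$, where $\phi=A(\theta)+B(\theta)K(\theta)$ is Schur stable. This map is invertible. By the implicit function theorem, $P$ and $K$ are smooth near $\Theta$, and hence Lipschitz on $\Theta$.

Choose $\lambda_0\in(0,1)$ with $Q\succeq(1-\lambda_0^2)P(\theta)$ on $\Theta$. Define the terminal sets

$$\mathcal Z(\theta)=\{x:\ x^{\mathsf T}P(\theta)x\le c^2\},$$

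with $c>0$ so small that $(x,K(\theta)x)\in\mathcal M$ for all $\theta\in\Theta$ and $x\in\mathcal Z(\theta)$. The Riccati equation gives $\phi\mathcal Z(\theta)\subseteq\lambda_0\mathcal Z(\theta)$. Let $\mathcal C(\theta)$ consist of the first pairs $(z_0,u_0)$ of all sequences satisfying

$$z_{l+1}=A(\theta)z_l+B(\theta)u_l,\quad (z_l,u_l)\in\lambda_0^l\mathcal M\quad(0\le l<N),\qquad z_N\in\lambda_0^N\mathcal Z(\theta). \tag{15}$$

**Proposition 6.** *Suppose that every model in $\Theta$ is stabilizable. There are $L,c_0>0$, independent of $\nu$ and $\mathcal W$, such that for every $\varepsilon>0$ the sets defined by (15) satisfy Assumption 3 with*

$$\lambda^2=(1+\varepsilon)(\lambda_0+L\nu)^2,\qquad \mu^2=(1+\varepsilon^{-1})L^2,\qquad \omega=\max_{w\in\mathcal W}\|w\|/c_0.$$

*If $\lambda_0+L(\nu+\sqrt\eta)<1$, then $q<1$ for a suitable $\varepsilon$.*

**Proof.** The sets are compact and convex. The feedback $K(\theta)$ shows that $\mathcal Z(\theta)\subseteq\mathcal X(\theta)$. Thus all cross sections contain a common ball about the origin, of some radius $c_0>0$. This gives the value of $\omega$.

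Apply the inputs of a sequence (15) to another model $\theta''\in\Theta$, starting from the same state. Since $N$ is fixed and all the sets involved are bounded, the states change by at most a constant times $\|\theta''-\theta\|$. The functions $\gamma_{\mathcal M}$ and $(z,\theta)\mapsto(z^{\mathsf T}P(\theta)z)^{1/2}$ are Lipschitz on bounded sets. So there is a constant $L_1$ such that the new sequence, divided by $1+L_1\|\theta''-\theta\|$, satisfies (15) for $\theta''$. That is,

$$\mathcal X(\theta)\subseteq(1+L_1\|\theta''-\theta\|)\,\mathcal X(\theta''). \tag{16}$$

Let $(x,u)\in\mathcal C(\theta)$ and $\delta=\|\theta'-\theta\|$. Shifting the sequence and appending the input $K(\theta)z_N$ gives $A(\theta)x+B(\theta)u\in\lambda_0\mathcal X(\theta)$. Replacing $\theta$ by $\theta'$ changes this successor by a vector of norm at most $c_0L_2\delta$, for some constant $L_2>0$. Moreover,

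$$\|\beta\theta'-\theta\|\le\delta+(1-\beta)r\le\delta+\sqrt2\,\nu.$$

By (16),

$$A(\theta')x+B(\theta')u\in(\lambda_0+L_2\delta)\big(1+L_1(\delta+\sqrt2\,\nu)\big)\mathcal X(\beta\theta').$$

As $\delta\le2r$, the factor is at most $\lambda_0+L\nu+L\delta$ with $L=L_2+\sqrt2\,L_1(1+2rL_2)$. Young's inequality bounds this by $g(\delta)$. Finally, the infimum of $q$ over $\varepsilon$ is $(\lambda_0+L\nu+L\sqrt\eta)^2$. ∎

### 4.3 Cost function and adaptive MPC algorithm

For $Q,R\succ0$ and any terminal weight $P_k\succeq0$, the optimization problem at time $k$ is

$$\begin{aligned}
\mathbb P_k:\quad\min_{\{u_{l|k}\}}\ \ &\sum_{l=0}^{N-1}\big(z_{l|k}^{\mathsf T}Qz_{l|k}+u_{l|k}^{\mathsf T}Ru_{l|k}\big)+z_{N|k}^{\mathsf T}P_kz_{N|k}\\
\text{s.t.}\ \ &z_{0|k}=x_k,\qquad z_{l+1|k}=A(\hat\theta_k)z_{l|k}+B(\hat\theta_k)u_{l|k},\\
&(x_k,u_{0|k})\in s_k\,\mathcal C(\hat\theta_k).
\end{aligned}$$

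Stability will follow from the last constraint, so the weights need no monotonicity condition.

With the sets of Proposition 6, we take $P_k=P(\hat\theta_k)$ and impose (15) on the predicted sequence itself, with its sets scaled by $s_k$. This leaves the feasible first inputs unchanged. Each step then requires one projection, one Riccati equation and one convex problem of the size of nominal MPC.

**Algorithm 1.** Fix $\kappa\ge1$ and set $\hat\theta_0=0$. Choose $s_0$ with $\gamma_{\mathcal X(0)}(x_0)\le s_0\le\kappa\,\gamma_{\mathcal X(0)}(x_0)$. For $k=0,1,\dots$:

1. Solve $\mathbb P_k$ and apply $u_k=u_{0|k}$.
2. Measure $x_{k+1}$, and compute $\delta_k$ and $\hat\theta_{k+1}$ from (5).
3. Update $s_{k+1}$ by (12).

**Theorem 7.** *Let Assumption 3 hold and let $S(s_0)\le1$. Under Algorithm 1, for all admissible sequences and all $k$, the problem $\mathbb P_k$ is feasible and $(x_k,u_k)\in\mathcal M$. The condition $S(s_0)\le1$ holds in each of the following cases:*

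*(a) $q<1$ and $Gs_0+\Gamma\omega\le1$;*

*(b) $q\le1$, $\omega=0$ and $s_0\le1/G$.*

*In both cases $1/G\ge\exp(-\mu^2r^2/2)$.*

**Proof.** We show by induction that $x_k\in s_k\mathcal X(\hat\theta_k)$. This holds at $k=0$.

Suppose that it holds at time $k$. Since $\mathcal X(\hat\theta_k)$ is the projection of $\mathcal C(\hat\theta_k)$, the problem $\mathbb P_k$ is feasible. It has a minimizer because its cost is coercive and its feasible set is closed.

As $\bar\theta_k\in\mathcal D_k$, there is $\bar w_k\in\mathcal W$ with

$$x_{k+1}=A(\bar\theta_k)x_k+B(\bar\theta_k)u_k+\bar w_k.$$

Apply (11) with $\theta=\hat\theta_k$ and $\theta'=\bar\theta_k$. Linearity and convexity give

$$x_{k+1}\in g(\delta_k)s_k\,\mathcal X(\hat\theta_{k+1})\oplus\omega\mathcal X(\hat\theta_{k+1})=s_{k+1}\mathcal X(\hat\theta_{k+1}),$$

which completes the induction.

By Lemma 1, the corrections satisfy (6). Hence $s_k\le S(s_0)\le1$ and $(x_k,u_k)\in s_k\mathcal M\subseteq\mathcal M$. The remaining claims follow from Lemma 4. ∎

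**Theorem 8.** *Under the hypotheses of Theorem 7, let $q<1$, and let $\rho\in(0,1)$ satisfy $\rho^2\ge q$. Put $c_{\mathcal M}=\max_{y\in\mathcal M}\|y\|$. For all admissible sequences,*

$$\|(x_k,u_k)\|\le c_{\mathcal M}\Big(\kappa\exp\Big(\frac{\mu^2r^2}{2\rho^2}\Big)\rho^k\,\gamma_{\mathcal X(0)}(x_0)+\Gamma\omega\Big). \tag{17}$$

*If $\omega=0$ and $s_0\le1/G$ is chosen, the origin is exponentially stable, with region of attraction containing $G^{-1}\mathcal X(0)$.*

**Proof.** Combine $(x_k,u_k)\in s_k\mathcal M$ with (13), (14) and $s_0\le\kappa\gamma_{\mathcal X(0)}(x_0)$. The gauge is bounded by a multiple of $\|x_0\|$, because $\mathcal X(0)$ is a neighbourhood of the origin. Finally, $s_0\le1/G$ can be chosen whenever $x_0\in G^{-1}\mathcal X(0)$. ∎

**Corollary 9.**

*(a) Suppose that $\mathcal W=\{0\}$ and that one gain quadratically stabilizes $\Theta$. For every $\nu$ and every compact subset of the interior of $\mathcal F_N$, Algorithm 1 can be designed to be recursively feasible, constraint satisfying and exponentially stabilizing on that subset.*

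*(b) Suppose only that each model in $\Theta$ is stabilizable, with $r$ arbitrary. Then there are $\nu>0$ and a neighbourhood of the origin on which Theorems 7 and 8 apply for all sufficiently small $\mathcal W$.*

**Proof.** For (a), the subset lies in $(1-\varepsilon)\mathcal F_N$ for some $\varepsilon$. Proposition 5 then gives $q=\lambda^2<1$ and $G=1$.

For (b), note that $\eta\to0$ as $\nu\to0$, so Proposition 6 gives $q<1$ for some $\nu>0$. If $\Gamma\omega\le1/2$, Theorem 7(a) applies on $(2G)^{-1}\mathcal X(0)$. ∎

Part (a) contains the conclusions of [1] for bounded $\mathcal M$, except on the boundary of $\mathcal F_N$. From a boundary point, one can follow the policy that defines $\mathcal F_N$ until the state enters $\mathcal X$, and then start Algorithm 1.

### 4.4 Sharpness of the conditions

Fix $\lambda,\omega\ge0$ and $\mu>0$. Let $x=\mathrm{col}(x^0,\dots,x^m)$ have $m+1$ blocks in $\mathbb R^{n_u}$, and let the parameter be a matrix $\theta\in\mathbb R^{n_u\times n_x}$. Consider

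$$x^0_{k+1}=\mu\theta_kx_k+u_k+w^0_k,\qquad x^j_{k+1}=\lambda x^{j-1}_k+w^j_k\quad(1\le j\le m). \tag{18}$$

Take $\Theta=\{\|\theta\|\le r\}$ and $\mathcal W=\{\|w\|\le\omega\}$. Let $\mathcal M$ be any compact convex set containing $\{\|x\|\le1,\ \|u\|\le\mu r\}$.

This system satisfies Assumption 3 for every $\nu$, with $\mathcal C(\theta)=\{(x,-\mu\theta x):\|x\|\le1\}$. Indeed, every cross section is the unit ball, and the undisturbed successor under $\theta'$ has squared norm at most $\mu^2\|\theta'-\theta\|^2+\lambda^2$.

We use the initial states

$$x_0=\mathrm{col}(\xi,0,\dots,0),\qquad \xi\ne0. \tag{19}$$

The next lemma builds the parameter from orthogonal components. Component $i$ has amplitude $a_{k,i}$ at time $k$, and it has no effect on the data before time $i$.

**Lemma 10.** *Let $H\ge1$ and $n_u\ge3H+3$. Let the real numbers $a_{k,i}$, $k,i\ge0$, satisfy $a_{k,k}>0$, and $a_{k,i}=0$ for $|k-i|>H$. Define $p_k\in\mathbb R^{m+1}$ and $\sigma_k=\|p_k\|$ by $p_0=\mathrm{col}(\|\xi\|,0,\dots,0)$ and*

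$$p'_{k+1}=\mathrm{col}\big(\mu a_{k,k}\sigma_k,\ \lambda p^0_k,\dots,\lambda p^{m-1}_k\big),\qquad p_{k+1}=\Big(1+\frac{\omega}{\|p'_{k+1}\|}\Big)p'_{k+1}. \tag{20}$$

*For every causal controller there are sequences $\theta_k$ and $w_k\in\mathcal W$ with*

$$\|\theta_k\|^2=\sum_i a_{k,i}^2,\qquad \|\theta_{k+1}-\theta_k\|^2=\sum_i(a_{k+1,i}-a_{k,i})^2, \tag{21}$$

*such that the closed loop (18), (19) satisfies $\|x_k\|\ge\sigma_k$ for all $k$.*

**Proof.** Note that $\sigma_k>0$, and that $p_k^j=0$ for $j>k$. We first construct a trajectory, and then sequences that generate it.

Set $d_0=\xi/\|\xi\|$ and $y_0=0$, and put $d_k=y_k=0$ for $k<0$. Given the vectors $d_i,y_i\in\mathbb R^{n_u}$ for $i\le k$, define $f_k$ and $x_k$ blockwise by

$$f_k^j=p_k^j\,d_{k-j},\qquad x_k^j=f_k^j+\lambda^jy_{k-j}. \tag{22}$$

At $k=0$ this agrees with (19). Let $u_k=\pi_k(x_0,\dots,x_k)$ and

$$y_{k+1}=u_k+\mu\sum_{0\le i<k}a_{k,i}\,\frac{f_i^{\mathsf T}x_k}{\sigma_i}\,d_{i+1}.$$

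Choose a unit vector $d_{k+1}$ orthogonal to $d_{k-2H},\dots,d_k$ and to $y_{k+1-H},\dots,y_{k+1}$. This is possible because there are only $3H+2<n_u$ conditions. The recursion defines all the vectors, and $\|f_k\|=\sigma_k$.

Now put

$$\theta_k=\sum_{i\ge0}a_{k,i}\,\frac{d_{i+1}f_i^{\mathsf T}}{\sigma_i},\qquad w_k=\omega\,\frac{f_{k+1}}{\sigma_{k+1}}.$$

The matrices $d_{i+1}f_i^{\mathsf T}/\sigma_i$ have unit norm. Two of them are orthogonal whenever their indices are distinct and differ by at most $2H+1$. This proves (21), and clearly $\|w_k\|=\omega$.

Since $d_i\perp y_i$ for all $i$, we have $f_k^{\mathsf T}x_k=\sigma_k^2$. In particular, $\|x_k\|\ge\sigma_k$.

Next let $k<i\le k+H$. The block $f_i^j$ is a multiple of $d_{i-j}$, which is orthogonal to both $d_{k-j}$ and $y_{k-j}$. Hence $f_i^{\mathsf T}x_k=0$, and therefore

$$\mu\theta_kx_k+u_k=y_{k+1}+\mu a_{k,k}\sigma_k\,d_{k+1}.$$

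Together with (22), this shows that block $j$ of the undisturbed successor in (18) equals

$$(p'_{k+1})^j\,d_{k+1-j}+\lambda^jy_{k+1-j}.$$

Adding $w_k$ replaces $p'_{k+1}$ by $p_{k+1}$, which gives $x_{k+1}$ as defined in (22). The constructed trajectory is thus the closed-loop trajectory. ∎

**Theorem 11.** *Let $\mu>0$ and consider the systems (18), all of which satisfy Assumption 3.*

*(i) Let $\nu>0$, $\omega=0$ and $0<\rho<\sqrt q$. There are $m$, $n_u$ and $c>0$ such that, for every causal controller and every initial state (19), some admissible parameter sequence gives*

$$\|x_k\|\ge c\,\rho^k\|x_0\|\qquad\text{for all }k.$$

*(ii) Let $\nu=0$, $0<s_0\le1$ and $S(s_0)>1$. There are $m$, $n_u$ and a polytope $\mathcal M$ with the following property. For every causal controller and every initial state (19) of norm $s_0$, some constant parameter in $\Theta$ and some admissible disturbance cause a constraint violation.*

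*Both statements hold for all larger $n_u$. If $\lambda=0$, one may take $m=0$.*

**Proof.** (i) Here $\beta<1$. Let $c_j=\sqrt\eta\,\beta^{|j|}$ for $j\in\mathbb Z$. By (4),

$$\sum_jc_j^2=\eta\,\frac{1+\tau^2}{2\tau}=r^2,\qquad \sum_j(c_{j+1}-c_j)^2=2\eta\tau=\bar\nu^2.$$

Choose $\varepsilon\in(0,\sqrt\eta)$ so that $\delta=\sqrt\eta-\varepsilon$ satisfies $\lambda^2+\mu^2\delta^2>\rho^2$. Set

$$a_{k,i}=\max\{c_{k-i}-\varepsilon,\,0\}.$$

This array vanishes outside a finite band, and $a_{k,k}=\delta$. The truncation increases neither the entries nor the magnitudes of their differences. By (21), the parameter sequence of Lemma 10 is admissible.

The series $\mu^2\delta^2\sum_{j\ge0}\lambda^{2j}\rho^{-2j-2}$ either diverges or equals $\mu^2\delta^2/(\rho^2-\lambda^2)>1$. Choose $m$ so that its partial sum over $j\le m$ is at least one.

With $\omega=0$, (20) gives $p_k^j=\lambda^jp_{k-j}^0$ for $j\le\min\{k,m\}$. Thus $\zeta_k=(p_k^0)^2\rho^{-2k}$ satisfies, for $k\ge m$,

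$$\zeta_{k+1}=\mu^2\delta^2\sum_{j=0}^m\lambda^{2j}\rho^{-2j-2}\zeta_{k-j}\ge\min\{\zeta_{k-m},\dots,\zeta_k\}.$$

The numbers $\zeta_0,\dots,\zeta_m$ are fixed positive multiples of $\|\xi\|^2$. By induction, $\zeta_k\ge c^2\|\xi\|^2$ for some $c>0$ and all $k$. The claim follows from $\|x_k\|\ge\sigma_k\ge p_k^0$.

(ii) Since $S(s_0)>1$, there are $T\ge1$ and $\delta_0,\dots,\delta_{T-1}$ with $\sum_i\delta_i^2\le r^2$ for which (12) gives $s_T>1$. By continuity, we may take every $\delta_i$ positive.

Let $H=m=T$. Put $a_{k,i}=\delta_i$ for $k,i<T$, put $a_{k,k}=1$ for $k\ge T$, and set all other entries to zero. For $k<T$ we have $\lambda p_k^m=0$; if $\lambda=0$, this also holds with $m=0$. Hence (20) yields $\sigma_{k+1}=g(\delta_k)\sigma_k+\omega$ for $k<T$, and Lemma 10 gives $\|x_T\|\ge s_T$.

By (21), $\theta_0=\dots=\theta_{T-1}\in\Theta$. The constant parameter $\theta_0$ therefore produces the same state $x_T$. It remains to choose a polytope $\mathcal M$ that contains $\{\|x\|\le1,\ \|u\|\le\mu r\}$ and lies in $\{\|x\|<s_T\}$. ∎

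**Corollary 12.** *Fix $\lambda\ge0$, $\mu,r,\nu>0$ and $\omega=0$. Consider all systems, of any dimension, that satisfy Assumption 3 with these constants. Each of them admits a causal controller that enforces the constraints from a neighbourhood of the origin if and only if*

$$\lambda^2+\mu^2\,\bar\nu\sqrt{r^2-\bar\nu^2/4}\ \le\ 1. \tag{23}$$

*If the inequality is strict, the best exponential rate that can be guaranteed over this class is $\sqrt q$, and Algorithm 1 attains it.*

**Proof.** Sufficiency is Theorem 7(b). For necessity, apply Theorem 11(i) with $1<\rho<\sqrt q$ and recall that $\mathcal M$ is bounded. The rate follows from Theorems 8 and 11(i). ∎

**Remark 13.** Let $\lambda<1$ and $r_*=\sqrt{1-\lambda^2}/\mu$. If $r\le r_*$, then (23) holds for every $\nu$. If $r>r_*$, it is equivalent to

$$\nu\le\nu_c=\sqrt{r^2+r_*^2}-\sqrt{r^2-r_*^2},$$

and $\nu_c\approx r_*^2/r$ for large $r$. Without disturbances, the guaranteed region contains $\exp(-\mu^2r^2/2)\mathcal X(0)$ for all $\nu\le\nu_c$. Beyond $\nu_c$, no neighbourhood of the origin can be guaranteed.

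## 5 Numerical Example

Consider

$$x_{k+1}=(A_0+\theta_k)x_k+u_k,\qquad \theta_k\in\mathbb R^{n\times n},\quad\|\theta_k\|\le3,$$

with any known matrix $A_0$ and the constraints $\|x\|\le1$ and $\|u\|\le\|A_0\|+3$.

For any $x\ne0$ and any input, one of the two parameters $\pm3xx^{\mathsf T}/\|x\|^2$ at least triples the norm of the state. Thus no bounded set containing a nonzero state is robustly control invariant. The terminal sets required in [1,2,4–7] do not exist, even for a constant parameter.

Assumption 3 holds with $\mathcal C(\theta)=\{(x,-(A_0+\theta)x):\|x\|\le1\}$, $\lambda=\omega=0$ and $\mu=1$. The critical drift is $\nu_c=\sqrt{10}-\sqrt8\approx0.334$. Table 1 evaluates the formulas of Section 4.

| Drift $\nu$ | 0 | 0.1 | 0.2 | 0.3 | $\nu_c$ |
|---|---|---|---|---|---|
| Decay rate | any $\rho\in(0,1)$ | 0.548 | 0.774 | 0.948 | 1 (bounded only) |
| Guaranteed initial radius $1/G$ | 0.192 | 0.163 | 0.125 | 0.065 | 0.018 |

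*Table 1. Guarantees of Algorithm 1, valid for every $n$ (rounded).*

After the change of input $u\mapsto u+A_0x$, this plant is (18) with $m=0$. For $\nu>\nu_c$ and all sufficiently large $n$, no causal controller can guarantee the constraints from any nonzero initial state.

For $\nu=0$, the maximum defining $G$ is attained at $T=3$, so $G=3\sqrt3$. The proof of Theorem 11(ii) then applies for $n\ge12$. In those dimensions, the ball of radius $1/(3\sqrt3)$ is exactly the set of initial states from which any causal controller can guarantee the constraints.

## 6 Conclusion

We have combined a leaky projection estimator with a tube scaled by the estimator's corrections. Under Assumption 3 and $q<1$, the scheme is recursively feasible and satisfies hard constraints on an explicit region despite drift and small disturbances. It is exponentially stable in the absence of disturbances. For $\mu>0$, the drift threshold and decay rate are optimal over the class defined by that assumption, as is the guaranteed region for constant parameters.

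Several limitations remain. For a fixed plant, the constants $\lambda$ and $\mu$ may be conservative, and we have not bounded the offline cost of computing them. For $\nu>0$, we have not proved that the factor $1/G$ is optimal. The residual term in (17) depends on the assumed disturbance set, even if the actual disturbance is smaller. Finding the exact region under drift, and the exact threshold for a fixed number of parameters, are natural next problems.
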